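# Empirical Bayes Confidence Intervals with Coverage at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong, Kolesár and Plagborg-Møller (2022) give shrinkage intervals for $n$ normal means whose coverage, averaged over the units, is asymptotically at least $1-\alpha$. We remove the averaging across ranks. For independent estimates with known variance, we construct intervals that cover the mean of the $k$th ranked unit with probability at least $1-\alpha$ for every $k$, every $n$ and every fixed vector of means. The rank may be chosen after seeing the sorted data. When the means are sampled from a distribution, the intervals converge to the oracle posterior intervals away from the extreme ranks. For normal means with shrinkage factor $w$, oracle length is attainable at a rank $k\le n/2$ if and only if $k\to\infty$. For the top unit, our lower endpoint still converges to the oracle's. The length there is asymptotically $\sqrt{2(1-w)\log n}$ standard errors, the smallest possible under our guarantee.

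## 1 Introduction

Estimates of teacher, hospital or neighborhood effects are usually read as a ranking. Attention goes to the units near the top or the bottom, or to those at the margin of a policy cutoff. Empirical Bayes (EB) methods look well suited to this practice, because a posterior computed from the correct prior needs no adjustment for selection (Dawid, 1994). That argument treats the effects as random and requires the prior to be right, including in tails where there are few observations.

Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) showed that EB intervals can be justified without a correct prior. By their main result, Theorem 4.1, robust intervals around a linear shrinkage estimator have asymptotic *average* coverage of at least $1-\alpha$. This holds for fixed effects whose second and fourth moments converge to nondegenerate limits. The theorem gives no guarantee at any particular position in the ranking, and coverage near the top can tend to zero. AKP extend their method to units above a fixed cutoff, but exclude diverging cutoffs and the top-ranked unit.

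This paper strengthens the conclusion of their theorem to coverage at every rank. For any $n$ and any fixed vector of effects, the interval reported in position $k$ contains the effect of the unit in that position with probability at least $1-\alpha$. Outside an event of small probability $\delta$, this holds for every $k$ conditionally on the sorted estimates. One list of intervals is therefore valid after any selection based on those values. Finite-sample versions of both coverage conclusions of AKP's theorem follow by averaging.

The stronger guarantee is asymptotically free at almost all ranks. Suppose the effects are normal with shrinkage factor $w$, and set $\delta=1/\log n$. An oracle who knows the effect distribution reports intervals of length $\Lambda=2z_{1-\alpha/2}\sqrt w$ standard errors. Our lengths are as follows.

| Rank $k\le n/2$ | Length |
|---|---|
| $k\ge(\log n)^{25}$ | $\Lambda+O_P(1/\sqrt{\log n})$ |
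| $k/\log\log n\to\infty$ | $\Lambda+o_P(1)$ |
| $k=o(\log\log n)$ | $(1+o_P(1))\sqrt{2(1-w)\log n}$ |

We prove a matching lower bound for each row. The growth in the last row comes entirely from the upper endpoint. Even for the top unit, our lower endpoint is within $O_P(\log\log n/\sqrt{\log n})$ of the oracle's. Convergence to the oracle does not require normality: it holds at central ranks for every effect distribution, and far into the tails for a broad class.

These results have two limitations. First, we assume independent, exactly normal estimates with known variance. AKP's asymptotic theory allows dependence, approximate normality and estimated variances, so although we drop their conditions on the effects, the two sets of hypotheses are not nested. Second, our explicit constants are conservative, and the gains from shrinkage appear only for very large $n$.

Coverage by rank was proposed as a criterion by Morrison and Simon (2018), who approximate it by the bootstrap. Xie (2026) estimates oracle posterior intervals and proves asymptotic coverage for effects drawn from a smooth density. Our use of a confidence set for the effect distribution follows Ignatiadis and Wager (2022). We know of no earlier intervals that combine finite-sample coverage at every rank with oracle length.

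Section 2 explains the idea and Section 3 defines the intervals. Section 4 states the results. Section 5 discusses related methods, and Section 6 treats covariates and unequal variances. Proofs are in the appendices.

## 2 Simple example

After rescaling by the common standard error, the data are

$$Y_i\sim N(\theta_i,1),\qquad i=1,\dots,n,\quad\text{independently}.\tag{1}$$

Write $P_\theta$ for their distribution. Sort the estimates as $Y_{(1)}>\dots>Y_{(n)}$, and let $\mathcal O$ be the $\sigma$-field generated by the sorted values. Let $\theta_{[k]}$ and $CI_{[k]}$ be the effect and the interval of the unit whose estimate is $Y_{(k)}$. Although $\theta$ is fixed, $\theta_{[k]}$ is random, because different units occupy rank $k$ in different samples.

Suppose a third of the effects equal each of $-1$, $0$ and $1$. AKP's theorem applies. Their intervals have bounded length and shrink $Y_i$ by a factor tending to $2/5$. If $k=o(n)$, then $Y_{(k)}\to\infty$ while $|\theta_{[k]}|\le1$, so coverage at rank $k$ tends to zero. The unshrunk intervals $Y_i\pm z_{1-\alpha/2}$ fail for the same reason.

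The repair rests on an ordering. Whatever $\theta$ is, a higher-ranked unit has a stochastically larger effect, conditionally on $\mathcal O$. For any block of ranks $j+1,\dots,m$ with $j+1\ge k$, it follows that

$$P_\theta(\theta_{[k]}<t\mid\mathcal O)\le E_\theta\Big[\frac1{m-j}\sum_{i=j+1}^m\mathbf 1\{\theta_{[i]}<t\}\,\Big|\,\mathcal O\Big].\tag{2}$$

The left side concerns a single rank. The right side is an average, and it concentrates when the block is long. Its value is governed by the empirical distribution of the effects, about which the data are informative.

A lower endpoint can thus be calibrated on the units ranked just below $k$, and an upper endpoint on those just above. The top unit has many close neighbors below it and none above it. This is why its two endpoints behave differently.

## 3 Implementation

### 3.1 Notation

Let $\phi$, $\Phi$ and $z_p$ be the standard normal density, distribution function and $p$th quantile. For a probability distribution $H$ on $\mathbb R$, define

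$$f_H(y)=\int\phi(y-u)\,dH(u),\qquad \Pi_H(du\mid y)=\frac{\phi(y-u)\,dH(u)}{f_H(y)}.$$

Let $F_H$ be the distribution function of $f_H$, and let $\bar F_H=1-F_H$. The posterior quantiles are

$$Q_H(p\mid y)=\inf\{t:\Pi_H((-\infty,t]\mid y)\ge p\}.$$

Write $d_j=\min\{j,n-j\}$ for the depth of rank $j$. Set $Y_{(j)}=\infty$ for $j\le0$ and $Y_{(j)}=-\infty$ for $j>n$.

### 3.2 Baseline implementation

Choose $0<\delta<\alpha<1$, and put $a=(\alpha-\delta)/2$.

1. Set $e_0=0$. For $1\le j<n$, compute
$$x_j=\log\frac{64d_j(d_j+1)}\delta,\qquad e_j=\Big\lceil\sqrt{2d_jx_j}+\frac{x_j}3\Big\rceil,$$
and let $y_j^+=Y_{(j-e_j)}$ and $y_j^-=Y_{(j+e_j+1)}$.

2. Collect the effect distributions that are compatible with the data:
$$\mathcal H=\{H:\ n\bar F_H(y_j^+)\le j\le n\bar F_H(y_j^-)\text{ for all }1\le j<n\}.$$

3. For $0\le j<m<n$, let $\eta_{jm}=(e_j+e_m)/(m-j)$. If $\eta_{jm}<a$, $y_m^-$ is finite and $\mathcal H$ is nonempty, set
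$$L_{jm}=\inf_{H\in\mathcal H}Q_H(a-\eta_{jm}\mid y_m^-).$$
Otherwise set $L_{jm}=-\infty$.

4. Let
$$L_k=\max\Big\{Y_{(k)}-z_{1-a\delta/(8n)},\quad Y_{(n)}-z_{1-\delta/8},\quad\max_{k-1\le j<m<n}L_{jm}\Big\}.\tag{3}$$
Obtain $U_k$ by reflection, $U_k(Y)=-L_{n+1-k}(-Y)$, and report $CI_{[k]}=[L_k,U_k]$.

By construction, $L_1\ge\dots\ge L_n$. The first term in (3) keeps the intervals inside a Bonferroni-type band in every sample. The second supplies the outer endpoint at the extreme ranks.

**Remark 3.1 (Computation).** $L_{jm}$ is the infimum of the values $t$ for which some $H\in\mathcal H$ satisfies

$$\int\big(\mathbf 1\{u\le t\}-a+\eta_{jm}\big)\phi(y_m^--u)\,dH(u)\ge0.$$

For each $t$, this is a linear feasibility problem with finitely many moment constraints. The representation also shows that $\{L_{jm}<t\}$ is a projection of a Borel set. The endpoints are therefore measurable once the $\sigma$-fields are completed.

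## 4 Main results

### 4.1 Coverage under baseline implementation

We say that $\mathcal O$-measurable intervals have *rankwise coverage* $(\alpha,\delta)$ if

$$P_\theta\Big(\max_{k}P_\theta(\theta_{[k]}\notin CI_{[k]}\mid\mathcal O)\le\alpha-\delta\Big)\ge1-\delta\qquad\text{for every }\theta\in\mathbb R^n.\tag{4}$$

**Theorem 4.1.** *In model (1), for every $n$ and every $\theta\in\mathbb R^n$, there is an event in $\mathcal O$ of probability at least $1-\delta$ on which*

$$P_\theta(\theta_{[k]}<L_k\mid\mathcal O)\le a\quad\text{and}\quad P_\theta(\theta_{[k]}>U_k\mid\mathcal O)\le a\qquad\text{for all }k.\tag{5}$$

*Hence (4) holds. Moreover, for any $\mathcal O$-measurable weights $v_k\ge0$ with $\sum_kv_k\le1$,*

$$E_\theta\sum_{k=1}^nv_k\mathbf 1\{\theta_{[k]}\notin CI_{[k]}\}\le\alpha.\tag{6}$$

Different weights in (6) give different guarantees.

- Weight one on a single rank gives coverage at that rank. The rank may depend on the sorted data.
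- Equal weights on a selected set of ranks control the false coverage rate of Benjamini and Yekutieli (2005). This includes selection by a diverging or estimated cutoff, and the rule need not be specified in advance.
- The weights $v_k=1/n$ give $n^{-1}\sum_iP_\theta(\theta_i\in CI_i)\ge1-\alpha$, where $CI_i$ is the interval for unit $i$. If $\theta$ has an exchangeable distribution, symmetry then gives $P(\theta_i\in CI_i)\ge1-\alpha$ for each $i$. These are the two conclusions of AKP's theorem, without the limit in $n$.

### 4.2 Relative efficiency

To assess length, let the $\theta_i$ be i.i.d. from a fixed distribution $G$, unknown to the procedure, and write $P_G$ for the joint law. In all asymptotic statements, $\alpha$ is fixed and

$$\delta=\delta_n\to0,\qquad \ell=\log(1/\delta_n)=o(\log n).$$

For results in the tails we use the following condition.

**Assumption 4.1.** There are constants $V<\infty$ and $c_0>0$ such that, for all $y$, the variance of $\Pi_G(\cdot\mid y)$ is at most $V$ and $f_G(y)\ge c_0\min\{F_G(y),\bar F_G(y)\}$.

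This holds for every compactly supported $G$, including discrete and degenerate ones, and for every finite mixture of normals. It also holds for every log-concave $G$, since $f_G$ is then log-concave.

For $0<\varepsilon<\alpha/2$, call $L_k$ *$\varepsilon$-accurate* if

$$Q_G(\alpha/2-\varepsilon\mid Y_{(k)})-\varepsilon\le L_k\le Q_G(\alpha/2+\varepsilon\mid Y_{(k)})+\varepsilon.\tag{7}$$

Define $\varepsilon$-accuracy of $U_k$ in the same way, with $1-\alpha/2$ in place of $\alpha/2$. The slack in the level allows for posteriors whose quantiles are not unique.

**Theorem 4.2.** *Fix $0<\varepsilon<\alpha/2$. Each of the following holds with $P_G$-probability tending to one.*

1. *For arbitrary $G$, both endpoints are $\varepsilon$-accurate at all ranks with $d_k\ge\varepsilon n$.*
2. *Under Assumption 4.1, both endpoints are $\varepsilon$-accurate at all ranks with $d_k\ge k_n$, for any sequence with $k_n/\ell\to\infty$.*
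3. *If, in addition, $\liminf_{y\to\infty}f_G(y)/(y\bar F_G(y))>0$, then $L_k$ is $\varepsilon$-accurate for all $1\le k\le n/2$.*

The condition in part 3 holds for compactly supported distributions and finite normal mixtures. Lemma B.1 shows that no endpoints satisfying (5) can be asymptotically tighter than the oracle quantiles.

For normal effects we can say more. Let $G=N(\mu,\tau^2)$ with $\tau>0$, and put $w=\tau^2/(1+\tau^2)$. The oracle interval is that of Morris (1983) with known hyperparameters,

$$[L_k^*,U_k^*]=\mu+w(Y_{(k)}-\mu)\pm z_{1-\alpha/2}\sqrt w.$$

Its length is $\Lambda=2z_{1-\alpha/2}\sqrt w$. We write $|CI|$ for the length of an interval.

**Theorem 4.3.** *Let $G=N(\mu,\tau^2)$ with $\tau>0$.*

1. *If $k_n/\ell\to\infty$, then*
$$\max_{k:\,d_k\ge k_n}\big(|L_k-L_k^*|+|U_k-U_k^*|\big)=o_P(1).$$
*Also, $\max_{k\le n/2}|L_k-L_k^*|=o_P(1)$ and $n^{-1}\sum_k|CI_{[k]}|=\Lambda+o_P(1)$.*
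2. *If $k=o(\ell)$, then $|CI_{[k]}|=(1+o_P(1))\sqrt{2(1-w)\log n}$.*
3. *If $\delta\sqrt{\log n}\to0$, then*
$$\max_{k:\,d_k\ge(\log n)^{25}}\big(|L_k-L_k^*|+|U_k-U_k^*|\big)=O_P\Big(\frac1{\sqrt{\log n}}\Big),$$
$$\max_{k\le n/2}|L_k-L_k^*|=O_P\Big(\frac{\log\log n}{\sqrt{\log n}}\Big).$$

By comparison, AKP's intervals exceed the oracle length by a percentage that does not vanish with $n$. At $\alpha=0.05$, they report up to 11.4% for $w\ge0.1$ and up to 39% for smaller $w$.

### 4.3 Limits to efficiency

The next result applies to all competing procedures.

**Theorem 4.4.** *Let $G=N(\mu,\tau^2)$ with $\tau>0$.*

1. *Suppose $\delta\sqrt{\log n}\to0$. There is $c>0$ such that any intervals satisfying (4) obey*
$$P_G\Big(\min_k|CI_{[k]}|\ge\Lambda+c/\sqrt{\log n}\Big)\to1.$$
2. *If $k=o(\ell)$, any intervals satisfying (4) obey*
$$|CI_{[k]}|\ge(1-o_P(1))\sqrt{2(1-w)\log n}\quad\text{under }P_G.$$
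3. *Fix $k$. There is $c>0$ such that any interval $CI(Y)$ with $\inf_\theta P_\theta(\theta_{[k]}\in CI)\ge1-\alpha$ obeys*
$$\liminf_nP_G\big(|CI|\ge c\sqrt{\log n}\big)\ge c.$$

Parts 1 and 2 show that the rate $1/\sqrt{\log n}$ and the constant $\sqrt{2(1-w)}$ in Theorem 4.3 are sharp under (4). Part 3 assumes only unconditional coverage at one rank, and yields an exact threshold.

**Corollary 4.1.** *Let $G=N(\mu,\tau^2)$ with $\tau>0$, and let $k_n\le n/2$. Intervals with $\inf_\theta P_\theta(\theta_{[k_n]}\in CI)\ge1-\alpha$ and length $O_P(1)$ under $P_G$ exist if and only if $k_n\to\infty$. In that case, length $\Lambda+o_P(1)$ is attainable.*

*Proof.* If $k_n\to\infty$, take $\ell=\min\{k_n,\log n\}^{1/2}$ for large $n$ and apply Theorems 4.1 and 4.3. Otherwise $k_n$ is constant along a subsequence, and part 3 of Theorem 4.4 applies along it. ∎

## 5 Comparison with other approaches

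### 5.1 Nonparametric EB intervals

Xie (2026), Kim and Sen (2026), and Chen, Deb and Ignatiadis (2026) prove asymptotic coverage for estimated posterior intervals or sets, under regularity conditions on a prior. Theorem 4.1 uses no prior, and assumptions on $G$ enter only when we evaluate length. Like Xie, we target the equal-tailed posterior interval. For non-normal $G$, it need not minimize average length.

Ignatiadis and Wager (2022) and Petrou-Zeniou (2026) give confidence sets for posterior functionals of a population distribution. Step 2 of our construction is an $F$-localization in the sense of the former paper, with a band that narrows in the tails. A bound on a posterior functional does not by itself give coverage at a rank when the effects are fixed. Inequality (2) provides that link.

### 5.2 Coverage by rank

Morrison and Simon (2018) obtain exact coverage by rank for an oracle that knows $\theta$, and study feasible bootstrap versions by simulation. Qiu and Hwang (2007) construct intervals for selected means under parametric priors. The conditional law of the ranking given $\mathcal O$ is the posterior of the permutation-invariant oracle in compound decision theory (Greenshtein and Ritov, 2009; Weinstein, 2021). The exchange argument behind (2) is classical in ranking and selection (Bahadur and Goodman, 1952; Eaton, 1967).

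Rankwise coverage, like average coverage, gives no guarantee for a unit named in advance.

### 5.3 Inference on winners

Intervals for the top unit that are valid for every $\theta$ are given by Andrews, Kitagawa and McCloskey (2024), Zrnic and Fithian (2024), and the recent preprint arXiv:2612.38403. Hoff and Tokdar (2025) show that coverage conditional on the winner's identity forces infinite expected length, and propose EB approximations. We condition on the sorted values and leave the identity random, which allows the lower endpoint to reach the oracle's.

For normal effects, the lower endpoint of the Bonferroni band falls short of $\theta_{[1]}$ by $(1-\sqrt{1-w}+o_P(1))\sqrt{2\log n}$. Ours differs from $\theta_{[1]}$ by $O_P(1)$.

## 6 Extensions

### 6.1 Covariates and unequal variances

Let $Y_i\sim N(\theta_i,\sigma_i^2)$ be independent, with known $\sigma_i$. Divide the units into $J$ cells using their covariates and variances, and choose centering values $\mu_i$ that are fixed or come from independent data. Within each cell, apply steps 1–4 to $(Y_i-\mu_i)/\sigma_i$, keeping $a$ unchanged and replacing $\delta$ by $\delta/J$. Then transform the intervals back.

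The proof of (5) does not use the relation between $a$ and $\delta$. Independence across cells and a union bound therefore give (5) and (6), with $\mathcal O$ generated by the sorted standardized values in every cell. In particular, average coverage holds within each cell, without AKP's moment independence condition. If $(\mu_i,\sigma_i)$ is constant within cells, (6) covers selection by any score computed from $Y_i$ and the cell, such as an EB point estimate.

### 6.2 Estimated variance

Suppose a common $\sigma$ is unknown, and a confidence set for it has level $1-\delta'$. At each rank, report the convex hull of our intervals over all $\sigma$ in that set. Then (6) holds with $\alpha+\delta'$ in place of $\alpha$. We do not analyze the length of this version.

## Appendix A. Coverage results

Fix $\theta$. Let $\iota(k)$ be the label of the unit at rank $k$. Given $\mathcal O$, the permutation $\iota$ has probability proportional to $\exp(\sum_kY_{(k)}\theta_{\iota(k)})$. All conditional probabilities under $P_\theta$ refer to this version.

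**Lemma A.1.** *For $k<k'$ and all $t$, $P_\theta(\theta_{[k]}<t\mid\mathcal O)\le P_\theta(\theta_{[k']}<t\mid\mathcal O)$.*

*Proof.* Exchanging $\iota(k)$ and $\iota(k')$ maps the permutations with $\theta_{[k]}<t\le\theta_{[k']}$ bijectively onto those with $\theta_{[k']}<t\le\theta_{[k]}$. It multiplies the weight of each by

$$\exp\{(Y_{(k)}-Y_{(k')})(\theta_{[k']}-\theta_{[k]})\}\ge1.$$

The remaining permutations contribute equally to both sides. ∎

Let $G_n$ be the empirical distribution of the effects, and let $S(y)=\#\{i:Y_i>y\}$. For $0\le j<n$, define $q_j$ by $n\bar F_{G_n}(q_j)=j$, with $q_0=\infty$. Put $p_{ij}=P_\theta(Y_i>q_j)$, so that $\sum_ip_{ij}=j$. Define

$$R_j(t)=\#\{k\le j:\theta_{[k]}<t\},\qquad A_j(t)=\sum_{i:\,\theta_i<t}p_{ij},$$

$$W_j=\sup_B\Big|\sum_{i:\,\theta_i\in B}\big(\mathbf 1\{Y_i>q_j\}-p_{ij}\big)\Big|,$$

where $B$ ranges over all half-lines. Note that $R_0=A_0=W_0=0$.

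**Lemma A.2.** *For $1\le j<n$, we have $|S(q_j)-j|\le W_j$ and $\sup_t|R_j(t)-A_j(t)|\le W_j$. Moreover,*

$$P_\theta\big(E_\theta[W_j\mid\mathcal O]>e_j\big)\le16e^{-x_j}.$$

*Proof.* The first bound follows by taking a half-line that contains all the effects.

For the second, let $I=\{i:Y_i>q_j\}$. If $|I|\ge j$, then $I$ contains the top $j$ units. Counting its members with $\theta_i<t$, and then those with $\theta_i\ge t$, gives

$$R_j(t)\le A_j(t)+W_j,\qquad j-R_j(t)\le j-A_j(t)+W_j.$$

If $|I|<j$, then $I$ is contained in the top $j$ units. Both inequalities then hold in the opposite direction, with $-W_j$ in place of $W_j$. In either case the second bound follows.

For the last claim, order the units by $\theta_i$. Then $W_j$ is at most the largest running maximum of four martingales $M$, obtained by summing from either end and with either sign. The increments are independent, centered and bounded by one. Their total variance is $\sum_ip_{ij}(1-p_{ij})\le d_j$. Doob's $L^2$ inequality for $e^{sM/2}$ and Bernstein's bound on the moment generating function give

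$$E_\theta e^{sW_j}\le16\exp\Big(\frac{d_js^2}{2(1-s/3)}\Big),\qquad0<s<3.$$

By Jensen's inequality, the same bound holds with $E_\theta[W_j\mid\mathcal O]$ in place of $W_j$. Apply Markov's inequality with $s=u/(1+u/3)$ and $u=\sqrt{2x_j/d_j}$. ∎

**Proof of Theorem 4.1.** Consider three events in $\mathcal O$:

$$\begin{aligned}
\mathcal E_1&=\{E_\theta[W_j\mid\mathcal O]\le e_j\text{ for all }1\le j<n\},\\
\mathcal E_2&=\{P_\theta(\max_i|Y_i-\theta_i|>z_{1-a\delta/(8n)}\mid\mathcal O)\le a\},\\
\mathcal E_3&=\{Y_{(n)}-z_{1-\delta/8}\le\min_i\theta_i,\ \ \max_i\theta_i\le Y_{(1)}+z_{1-\delta/8}\}.
\end{aligned}$$

Lemma A.2 and $\sum_{d\ge1}1/(d(d+1))=1$ give $P_\theta(\mathcal E_1^c)\le\delta/2$. A union bound and Markov's inequality give $P_\theta(\mathcal E_2^c)\le\delta/4$. Considering the errors of a unit with the smallest effect and a unit with the largest gives $P_\theta(\mathcal E_3^c)\le\delta/4$. We work on the intersection of the three events.

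Since $S(q_j)$ is $\mathcal O$-measurable, $|S(q_j)-j|\le E_\theta[W_j\mid\mathcal O]\le e_j$. Thus $y_j^-\le q_j\le y_j^+$ for all $1\le j<n$, which means that $G_n\in\mathcal H$.

The probability $\Pi_{G_n}((-\infty,t)\mid y)$ is nonincreasing in $y$, by the monotone likelihood ratio property. For $j<m$ with $y_m^-$ finite, it follows that

$$\begin{aligned}
A_m(t)-A_j(t)&=n\int_{q_m}^{q_j}\Pi_{G_n}((-\infty,t)\mid y)f_{G_n}(y)\,dy\\
&\le(m-j)\,\Pi_{G_n}((-\infty,t)\mid y_m^-).
\end{aligned}$$

If also $j\ge k-1$, Lemmas A.1 and A.2 give, for all $t$ simultaneously,

$$P_\theta(\theta_{[k]}<t\mid\mathcal O)\le\frac{E_\theta[R_m(t)-R_j(t)\mid\mathcal O]}{m-j}\le\Pi_{G_n}((-\infty,t)\mid y_m^-)+\eta_{jm}.$$

When $\eta_{jm}<a$, we have $L_{jm}\le Q_{G_n}(a-\eta_{jm}\mid y_m^-)$, so the right side is at most $a$ at $t=L_{jm}$. The first two terms in (3) also have conditional error at most $a$, by $\mathcal E_2$ and $\mathcal E_3$. Given $\mathcal O$, the endpoint $L_k$ equals one of these finitely many constants. This proves the first half of (5).

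Replacing $(Y,\theta)$ by $(-Y,-\theta)$ exchanges $W_j$ and $W_{n-j}$ almost surely, and $e_j=e_{n-j}$. The three events are therefore unchanged, which proves the second half.

Finally, the conditional expectation given $\mathcal O$ of the sum in (6) is at most $2a$ on the intersection, and at most one elsewhere. Its mean is thus at most $2a+\delta=\alpha$. ∎

## Appendix B. Efficiency results

From here on, $n$ is sufficiently large. The constants $C$ and $K$ may depend on $G$, $\alpha$ and other fixed parameters, and $C$ may change from line to line. Define

$$D(y)=n\min\{F_G(y),\bar F_G(y)\},\qquad\omega(d)=\ell^{1/4}(\ell+d)^{3/4}.$$

For an interval $I$, write $F_H(I)=\int_If_H$. Completing the square gives

$$\int e^{su}\,\Pi_H(du\mid y)=e^{sy+s^2/2}\,\frac{f_H(y+s)}{f_H(y)},\qquad s\in\mathbb C.\tag{8}$$

In particular, $1+(\log f_H)''(y)$ is the posterior variance.

### B.1 Preliminary lemmas

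**Lemma B.1.** *Let $B_1,\dots,B_n$ be $\mathcal O$-measurable sets such that, for every $\theta$,*

$$P_\theta\Big(\max_kP_\theta(\theta_{[k]}\in B_k\mid\mathcal O)>b\Big)\le\delta.$$

*Then $E_G\max_k\big(\Pi_G(B_k\mid Y_{(k)})-b\big)_+\le\delta$ for every $G$.*

*Proof.* Under $P_G$, the pairs $(\theta_i,Y_i)$ are i.i.d. The law of $\theta_{[k]}$ given $Y$, and hence given $\mathcal O$, is therefore $\Pi_G(\cdot\mid Y_{(k)})$. Let $\mathcal F$ be the failure event in the hypothesis, viewed as an event in $(\theta,Y)$. Iterated expectations give $\Pi_G(B_k\mid Y_{(k)})\le b+P_G(\mathcal F\mid\mathcal O)$ for all $k$. Since $P_G(\mathcal F)\le\delta$, the claim follows. ∎

Together with Theorem 4.1, this gives

$$\max_k\Pi_G((-\infty,L_k)\mid Y_{(k)})\le a+O_P(\delta).\tag{9}$$

It remains to bound $L_k$ from below. Under $P_G$, the number of observations above $\bar F_G^{-1}(j/n)$ is binomial, with mean $j$ and variance at most $d_j$. Bernstein's inequality and a union bound give $P_G(G\in\mathcal H)\ge1-\delta$. The next three lemmas are deterministic statements on the event $\{G\in\mathcal H\}$.

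**Lemma B.2.** *For all $H\in\mathcal H$ and all $y$,*

$$|S(y)-n\bar F_H(y)|\le C\omega\big(\min\{S(y),n-S(y)\}\big),\qquad n|F_H(y)-F_G(y)|\le C\omega(D(y)).$$

*Proof.* Since $\log(1+d)\le\log\ell+\log(1+d/\ell)$, we have $x_j\le C\sqrt{\ell(\ell+d_j)}$. Hence $e_j\le C\omega(d_j)$.

Let $j=\lfloor n\bar F_H(y)\rfloor$. The constraints defining $\mathcal H$ imply

$$j-e_j-1\le S(y)\le j+1+e_{j+1},$$

where $e_n=0$. Therefore

$$|S(y)-n\bar F_H(y)|\le C\omega\big(n\min\{F_H(y),\bar F_H(y)\}\big),$$

and the same holds for $G$. Each of the two differences $\Delta$ in the lemma thus satisfies $\Delta\le C\omega(u+\Delta)$, where $u$ is the stated argument of $\omega$. If $\Delta\le\ell+u$, this gives $\Delta\le C\omega(u)$. Otherwise it gives $\Delta\le C\ell^{1/4}\Delta^{3/4}$, so that $\Delta\le C\ell\le C\omega(u)$. ∎

**Lemma B.3.** *Under Assumption 4.1, there is $K$ such that, for all $H\in\mathcal H$ and all $y$ with $D(y)\ge K\ell$,*

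$$\Big|\log\frac{f_H(y)}{f_G(y)}\Big|\le C\Big(\frac\ell{D(y)}\Big)^{1/6}.$$

*Proof.* By reflection, suppose $y$ is at least the median of $F_G$. Then

$$D(x)\ge D(y)/5\qquad\text{for }x\in[y-1,y].\tag{10}$$

This is immediate if $x$ is above the median. Otherwise, $f_G<0.4$ gives $D(x)\ge n/10$.

Let $r=f_H/f_G$ and $h=(\ell/D(y))^{1/12}$, which is small when $K$ is large. Let $I$ be any of the three intervals

$$[y-3h,y-2h],\qquad[y-h,y],\qquad[y,y+h].$$

Put $D_I=\max_ID$, so that $D_I\ge D(y)/5$. We have $D_I-\min_ID\le nF_G(I)$. Assumption 4.1 gives $c_0h\min_ID\le nF_G(I)$. Hence $nF_G(I)\ge hD_I/C$, and Lemma B.2 yields

$$\Big|\frac{F_H(I)}{F_G(I)}-1\Big|\le\frac{C\omega(D_I)}{hD_I}\le Ch^2.$$

By the mean value theorem for integrals, the three intervals contain points $t_1,t_2,t_3$ with $|\log r(t_i)|\le Ch^2$.

The second derivative of $\log r$ is a difference of posterior variances, so it is at least $-V$. Thus $u(x)=\log r(x)+V(x-y)^2/2$ is convex, and $|u(t_i)|\le Ch^2$. Convexity gives

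$$u(t_2)+\frac{y-t_2}{t_2-t_1}\big(u(t_2)-u(t_1)\big)\le u(y)\le\max\{u(t_2),u(t_3)\}.$$

The fraction lies in $[0,1]$, so $|\log r(y)|\le Ch^2$. ∎

**Lemma B.4.** *There is $K$ such that the following holds whenever $d_k\ge K\ell$. With $\gamma=(\ell/d_k)^{1/8}$, there is a finite $\tilde y_k\le Y_{(k)}$ for which*

$$L_k\ge\inf_{H\in\mathcal H}Q_H(a-C\gamma\mid\tilde y_k).$$

*On $I_k=[\tilde y_k,Y_{(k)}]$ we have $D\ge d_k/2$, and $nF_G(I_k)\le C\gamma d_k$. Under Assumption 4.1, $|I_k|\le C\gamma$.*

*Proof.* Take $j=k-1$, $m=j+\lceil\gamma d_k\rceil$ and $\tilde y_k=y_m^-$. Then

$$e_j+e_m\le C\omega(2d_k)\le C\gamma^2d_k.$$

For large $K$, it follows that $\eta_{jm}\le C\gamma<a$ and $m+e_m+1\le k+C\gamma d_k\le n$. The first claim now follows from $L_k\ge L_{jm}$.

On $I_k$ we have $|S(y)-k|\le C\gamma d_k$. By Lemma B.2, $|n\bar F_G(y)-k|\le C\gamma d_k$ there as well, which gives the next two claims. Under Assumption 4.1, $nF_G(I_k)\ge c_0|I_k|d_k/2$, which gives the last. ∎

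### B.2 Proof of Theorem 4.2

By reflection, it suffices to treat $L_k$. The upper inequality in (7) follows from (9).

For the lower inequality in parts 1 and 2, take any sequence of samples with $G\in\mathcal H$, any ranks in the stated range, and any $H_n\in\mathcal H$. Write $y_n=\tilde y_k$ and $y_n'=Y_{(k)}$. We show that the Lévy distance between $\Pi_{H_n}(\cdot\mid y_n)$ and $\Pi_G(\cdot\mid y_n')$ tends to zero. A Lévy distance below $\epsilon$ implies

$$Q_{H_n}(p\mid y_n)\ge Q_G(p-\epsilon\mid y_n')-\epsilon.$$

Since the sequences are arbitrary and $a-C\gamma\to\alpha/2$, Lemma B.4 then gives the result. We may pass to subsequences throughout.

*Part 1.* Lemma B.2 gives $\sup|F_{H_n}-F_G|\to0$. Dividing characteristic functions by $e^{-s^2/2}$ shows that $H_n\to G$ weakly. By Lemma B.4, $I_k$ lies in a fixed compact set and $F_G(I_k)\to0$. As $f_G$ is positive and continuous, $|I_k|\to0$. Along a subsequence, $y_n$ and $y_n'$ have a common limit $y$. Both posteriors then converge weakly to $\Pi_G(\cdot\mid y)$.

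*Part 2.* By (8) and Assumption 4.1, the Kullback–Leibler divergence between $\Pi_G(\cdot\mid y)$ and $\Pi_G(\cdot\mid y')$ is at most $V(y-y')^2/2$. Pinsker's inequality gives

$$d_{TV}\big(\Pi_G(\cdot\mid y),\Pi_G(\cdot\mid y')\big)\le\sqrt V\,|y-y'|/2.\tag{11}$$

Since $|I_k|\to0$, it suffices to compare the two posteriors at $y_n$. Center both at the mean of $\Pi_G(\cdot\mid y_n)$.

The centered $G$-posterior has moment generating function at most $e^{Vs^2/2}$. Along a subsequence, it converges weakly to a probability measure $\Pi$, and its moment generating function converges at every real $s$.

Suppose $y_n$ is at least the median of $F_G$; the other case is symmetric. By (10) and Lemma B.3, $f_{H_n}(y_n+s)/f_G(y_n+s)\to1$ for $s\in[-1,0]$. By (8), the moment generating function of the centered $H_n$-posterior converges to that of $\Pi$ on $[-1,0]$.

Tilt these measures by $e^{-u/2}$ and normalize. The tilted moment generating functions converge on $[-1/2,1/2]$, so the tilted measures converge weakly, by the continuity theorem of Curtiss (1942). Undoing the tilt gives vague convergence of the centered $H_n$-posteriors to $\Pi$. Because $\Pi$ has mass one, the convergence is weak.

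*Part 3.* Let $2\le k_n\le(\log n)^{26}$. The variables $-\log\bar F_G(Y_i)$ are i.i.d. standard exponential, so

$$E_G\log\frac{\bar F_G(Y_{(k_n)})}{\bar F_G(Y_{(1)})}=\sum_{i<k_n}\frac1i\le1+\log k_n.$$

If $t_0$ is a median of $G$, then $\bar F_G(y)\ge\Phi(t_0-y)/2$. Hence $Y_{(k_n)}\ge\sqrt{\log n}$ with probability tending to one. The assumed bound on the hazard rate now gives

$$Y_{(1)}-Y_{(k_n)}=O_P\big(\log k_n/\sqrt{\log n}\big).\tag{12}$$

Take $k_n=\lceil\log n\rceil$. Part 2 covers the ranks $k_n\le k\le n/2$. For $k<k_n$, combine $L_k\ge L_{k_n}$ with (11), (12) and part 2 applied with $\varepsilon/2$. ∎

### B.3 Proof of Theorem 4.3

By translation, take $\mu=0$. Then $f_G$ is the $N(0,1/(1-w))$ density and $\Pi_G(\cdot\mid y)=N(wy,w)$.

*Part 1.* The endpoint claims follow from Theorem 4.2. For the average length, note that only $O(\log n)$ ranks have $d_k<\log n$. By (3), each of their intervals has length $O(\sqrt{\log n})$.

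*Part 2.* By (12) and the usual limit for normal maxima, both $Y_{(1)}$ and $Y_{(k)}$ equal $(1+o_P(1))\sqrt{2\log n/(1-w)}$. By construction,

$$U_k\le Y_{(1)}+z_{1-\delta/8}=Y_{(1)}+o(\sqrt{\log n}).$$

By part 1, $L_k=wY_{(k)}+O_P(1)$. This gives the upper bound on the length. The lower bound is part 2 of Theorem 4.4, proved in Appendix C.

*Part 3.* Work on $\{G\in\mathcal H\}$, and fix $H\in\mathcal H$. The ratio $r=f_H/f_G$ extends to an entire function. We transfer the bound in Lemma B.3 from the real line to the complex plane, where it controls the posterior characteristic function.

Define $b>0$ by $D(b)=K\ell$, with $K$ from Lemma B.3. Set

$$\lambda=(1-w)b/12\asymp\sqrt{\log n},\qquad\xi_0=4(\log\lambda)/\lambda.$$

For $x\ge0$, the hazard rate $f_G(x)/\bar F_G(x)$ lies between $(1-w)x$ and $(1-w)x+1$. Hence $\log(D(x)/D(b))\ge6\lambda(b-|x|)$ for $|x|\le b$. Also,

$$|f_H(x+is)|\le f_H(x)e^{s^2/2},\qquad|f_G(x+is)|=f_G(x)e^{(1-w)s^2/2}.$$

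With Lemma B.3, these facts give a constant $C_1$ such that, for $|x|\le b$ and real $s$,

$$|r(x)-1|\le C_1e^{-\lambda(b-|x|)},\qquad|r(x+is)-1|\le C_1e^{ws^2/2}.\tag{13}$$

Fix $0\le y\le b-\xi_0$. On the triangle $T=\{(\xi,s):\xi,s\ge0,\ \xi+s\le\lambda\}$, define

$$u(\xi,s)=\log\frac{|r(y+\xi_0-\xi+is)-1|}{C_1}-\frac{ws^2}2,\qquad\Psi(\xi,s)=-\lambda\xi+\xi^2+\frac{8\sqrt\lambda\,\xi s}{\sqrt{\xi+s}},$$

with $\Psi(0,0)=0$. Since $2\lambda\le b$, we have $b-|y+\xi_0-\xi|\ge\xi$ on $T$. By (13), $u\le0$ on $T$, and $u(\xi,0)\le-\lambda\xi\le\Psi(\xi,0)$. On the other two sides of $T$, $\Psi$ equals $0$ and $7\xi s$ respectively. Thus $u\le\Psi$ on the boundary.

In the interior,

$$\nabla^2\Psi=2+8\sqrt\lambda\Big(-\frac1{(\xi+s)^{1/2}}+\frac{3\xi s}{2(\xi+s)^{5/2}}\Big)\le2-5\sqrt{\frac\lambda{\xi+s}}\le-3.$$

Since $\log|r-1|$ is subharmonic and $w<3$, the function $u-\Psi$ is subharmonic. The maximum principle gives $u\le\Psi$ on $T$. (If $r\equiv1$, this is trivial.)

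For $0\le s\le\lambda/1024$, we have $\Psi(\xi_0,s)\le-\lambda\xi_0/2=-2\log\lambda$. Using conjugation for negative $s$, we obtain

$$|r(y+is)-1|\,e^{-ws^2/2}\le C_1\lambda^{-2},\qquad|s|\le\lambda/1024.$$

Let $\psi_H$ and $\psi_G$ be the posterior characteristic functions at $y$. By (8),

$$\psi_H(s)-\psi_G(s)=\psi_G(s)\,\frac{r(y+is)-r(y)}{r(y)},\qquad|\psi_G(s)|=e^{-ws^2/2}.$$

Hence $|\psi_H(s)-\psi_G(s)|\le C\lambda^{-2}$ for $|s|\le\lambda/1024$. By (13), $r$ is bounded on the disc of radius $\xi_0$ about $y$. Cauchy's estimate then gives $|\psi_H(s)-\psi_G(s)|\le C\lambda|s|$ for $|s|\le\lambda^{-3}$.

The $G$-posterior has density at most $(2\pi w)^{-1/2}$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) therefore bounds the Kolmogorov distance between the two posteriors by

$$\frac1\pi\int_{|s|\le\lambda/1024}\frac{|\psi_H(s)-\psi_G(s)|}{|s|}\,ds+\frac C\lambda=O(1/\lambda).\tag{14}$$

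By symmetry, (14) holds uniformly over $H\in\mathcal H$ and $|y|\le b-\xi_0$.

The upper bound on the hazard rate gives

$$D(b-\xi_0)\le K\ell e^{\xi_0(12\lambda+1)}\le C\ell\lambda^{48}=o\big((\log n)^{25}\big).$$

If $d_k\ge(\log n)^{25}$, Lemma B.4 therefore gives $|\tilde y_k|\le b-\xi_0$, with $\gamma\le(\log n)^{-3}$. Combining that lemma with (14) yields

$$L_k\ge L_k^*-C(\lambda^{-1}+\gamma+\delta).$$

By (9), $L_k\le L_k^*+O_P(\delta)$ uniformly in $k$. These two bounds and reflection prove the first rate. For the second, use $L_k\ge L_{k_n}$ for $k\le k_n=\lceil(\log n)^{25}\rceil$, together with (12). ∎

## Appendix C. Proof of Theorem 4.4

Again take $\mu=0$.

### C.1 Lattice alternatives

Let $M=\lceil\Lambda\sqrt{(\log n)/w}/\pi\rceil$ and $h=\Lambda/(M+1/2)$. Then $h\asymp(\log n)^{-1/2}$ and $e^{-2\pi^2w/h^2}\le n^{-2}$. For $u\in\{0,h/4,h/2,3h/4\}$, let $G_u$ be the distribution on $u+h\mathbb Z$ with masses proportional to the density $g$ of $G$.

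By Poisson summation, every normal density $\varphi$ with variance at least $w$ satisfies

$$h\sum_{t\in u+h\mathbb Z}\varphi(t)=1+O(n^{-2}),$$

uniformly in its mean. Write $\phi(y-t)g(t)=f_G(y)g(t\mid y)$, where $g(\cdot\mid y)$ is the $N(wy,w)$ density. Applying the formula to $g$ and to $g(\cdot\mid y)$ gives, uniformly in $y$ and in $t\in u+h\mathbb Z$,

$$\frac{f_{G_u}(y)}{f_G(y)}=1+O(n^{-2}),\qquad\Pi_{G_u}(\{t\}\mid y)=(1+O(n^{-2}))\,h\,g(t\mid y).$$

The laws of $Y$ under $G$ and $G_u$ thus differ by $O(1/n)$ in total variation. Apply Lemma B.1 under each $G_u$, and use Markov's inequality with $\delta=o(h)$. With $P_G$-probability tending to one,

$$\Pi_{G_u}(CI_{[k]}\mid Y_{(k)})\ge1-\alpha-\sqrt{\delta h}\qquad\text{for all }k\text{ and }u.\tag{15}$$

An interval shorter than $\Lambda+h/4=(4M+3)h/4$ contains at most $4M+3$ points of $(h/4)\mathbb Z$. It therefore contains at most $M$ support points of some $G_u$. By the midpoint rule, its posterior probability under that $G_u$ is at most

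$$2\Phi\Big(\frac{Mh}{2\sqrt w}\Big)-1+O(h^2).$$

Since $Mh=\Lambda-h/2$, this is at most $1-\alpha-h/C$, which contradicts (15) for large $n$. This proves part 1. ∎

### C.2 Tail alternatives

The remaining parts use sparse contaminations, of the kind studied in the detection literature (Donoho and Jin, 2004).

Let $4k\le j\le\log n$, and define $y$ by $n\bar F_G(y)=j$. Then $y\sim\sqrt{2\log n/(1-w)}$ and $nf_G(y)\le Cjy$. For $(1+w)/2<s<1$, let $G'$ be the mixture that puts weight $1-p$ on $G$ and weight $p$ on the point $sy$, where

$$p=\frac{\kappa f_G(y)}{\phi(y-sy)},\qquad\kappa=\frac{1+\alpha}{1-\alpha}.$$

Since $(1-s)^2\le(1-w)/4$, we have $p\le n^{-3/4+o(1)}$. Let $\mathcal A=\{y\le Y_{(k)}\le y/w\}$.

**Lemma C.1.** *The following hold uniformly for $s$ in compact subsets of $((1+w)/2,1)$.*

1. *Both Kullback–Leibler divergences between the laws of $Y$ under $G$ and $G'$ are at most $Cj$.*
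2. *On $\mathcal A$, $\Pi_{G'}(\{sy\}\mid Y_{(k)})\ge(1+\alpha)/2$.*
3. *Under either law, $\mathcal A^c$ has probability at most $8/j+o(1)$.*

*Proof.* The likelihood ratio for one observation is $R=1-p+\rho$, where $\rho(x)=p\phi(x-sy)/f_G(x)$. Direct calculation gives

$$\rho(y+u)=\kappa e^{(s-w)yu-wu^2/2},\qquad f_G(y+u)\le f_G(y)e^{-(1-w)yu}.\tag{16}$$

The two divergences sum to $n\int(R-1)(\log R)f_G$. Since $R\ge1/2$, we have both

$$(R-1)\log R\le2p^2+2\rho^2\qquad\text{and}\qquad(R-1)\log R\le2p^2+\rho\log(1+\rho).$$

Use the first bound below $y$ and the second above it. By (16), the sum of the divergences is at most

$$2np^2+nf_G(y)\Big[2\kappa^2\int_{-\infty}^0e^{(2s-1-w)yu}\,du+\kappa\int_0^\infty\big(\log(1+\kappa)+yu\big)e^{-(1-s)yu}\,du\Big].$$

The bracket is $O(1/y)$ and $np^2\to0$. This proves claim 1.

Because $2(s-w)>1-w$, (16) gives $\rho\ge\kappa$ on $[y,y/w]$. The posterior mass at $sy$ is $\rho/R$, which is at least $\kappa/(1+\kappa)$ there. This proves claim 2.

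Under either law, $S(y)$ is binomial with mean at least $j/2\ge2k$. Chebyshev's inequality gives $P(Y_{(k)}<y)\le8/j$. By (16), the expected number of observations above $y/w$ is at most $Cje^{-y^2/C}$ under either law, and this tends to zero. This proves claim 3. ∎

We use the following consequence of the data processing inequality. For probability measures $P,P'$ and any event $\mathcal B$,

$$P(\mathcal B)\log\frac1{P'(\mathcal B)}\le KL(P\,\|\,P')+\log2.\tag{17}$$

*Proof of part 2.* Take $j=\sqrt{k\ell}$, so that $j/k\to\infty$ and $j=o(\ell)$. Let $\mathcal B=\mathcal A\cap\{sy\notin CI_{[k]}\}$. Lemmas B.1 and C.1 give $P_{G'}(\mathcal B)\le2\delta/(1-\alpha)$. By (17),

$$P_G(\mathcal B)\le\frac{Cj+\log2}{\ell-C}\to0.$$

Since $P_G(\mathcal A)\to1$, the interval contains $sy$ with $P_G$-probability tending to one.

Lemma B.1, applied under $G$ itself, shows that $\Pi_G(CI_{[k]}\mid Y_{(k)})\ge(1-\alpha)/2$ with probability tending to one. The interval then contains a point within a fixed distance of $wY_{(k)}=(w+o_P(1))y$. Its length is therefore at least $(s-w-o_P(1))y$. Since $s$ can be taken arbitrarily close to one, part 2 follows. ∎

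*Proof of part 3.* Integrating the coverage requirement over $\theta$ and using Lemma C.1 gives

$$\alpha\ge P_{G'}(\theta_{[k]}\notin CI)\ge\frac{1+\alpha}2\,P_{G'}\big(\mathcal A\cap\{sy\notin CI\}\big).$$

We have $2\alpha/(1+\alpha)<1$. For a sufficiently large fixed $j$, it follows that $P_{G'}(sy\in CI)\ge c_1$ for some $c_1>0$. Applying (17) in the other direction gives

$$P_G(sy\in CI)\ge c_2:=\exp\{-(Cj+\log2)/c_1\}.$$

This holds uniformly for $s$ in a fixed nondegenerate compact interval $I\subset((1+w)/2,1)$.

Following Pratt (1961), integrate over $s$. The fraction $X\in[0,1]$ of points $s\in I$ with $sy\in CI$ has mean at least $c_2$. Hence $P_G(X\ge c_2/2)\ge c_2/2$. Since $|CI|\ge X|I|y$ and $y\asymp\sqrt{\log n}$, part 3 follows. ∎
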